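\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\U{{\mathcal U}}
\def\sgn{{\rm sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Conditions for Normality of Pontryagin's Maximum Principle
in Box-Constrained Steering of Linear Time-Invariant Systems
and of Nonlinear Cooperative Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal control is called normal if it satisfies Pontryagin's maximum
principle with a nonzero cost multiplier. We study normality in fixed-time
point-to-point steering, with controls in $[-1,1]^m$ and $C^2$ cost
integrands. For arbitrary linear time-invariant (LTI) dynamics $(A,B)$ and
horizon $T$, normality holds for every reachable target and every
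control-affine integrand if and only if each minimal linearly dependent
family of vectors $e^{tA}b_j$, $0\le t\le T$, spans an $A$-invariant
subspace. This condition remains necessary when only LTI integrands are
allowed. Neither controllability nor any spectral property is assumed.
For one input, the condition gives the exact range of horizons on which
normality holds. For two inputs, it shows that real eigenvalues do not
suffice. The known single-input result for real eigenvalues is also extended
to nonlinear, time-varying, cooperative tridiagonal chains of dimension $n$
driven at one end. There, on any horizon, an optimal control fails to be
normal exactly when it is bang--bang with at most $n-1$ switchings and, at
one of them, the integrand, as a function of the control value, falls below
its chord.
\end{abstract}

\begin{keywords}
optimal control, maximum principle, normality, steering problems,
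Chebyshev systems
\end{keywords}

\section{Introduction}

When both endpoints of a trajectory are prescribed, the multiplier $p_0$ that
Pontryagin's maximum principle (PMP) attaches to the cost may be forced to
vanish. Much of the work on normality concerns state-constrained problems;
see, e.g.,~\cite{FT,RV}. Without state constraints, the closest earlier work
is that of A.L.~Tits, P.-A.~Absil and N.~Tits~\cite{TAT}. As they do, we speak
of normality when $p_0=1$ is a \emph{possible} choice.

Their main result~\cite[section IV-C]{TAT} concerns steering $\dot x=Ax+bu$,
$|u|\le1$, with an LTI integrand $a_0^\top x+b_0u$ and a controllable
augmented system. They obtain normality at every reachable target when the
eigenvalues of $A$ are real, and for $2\times2$ matrices with eigenvalues
$\alpha\pm{\rm j}\omega$ when $0<\omega T<\pi$. They suggest that normality
typically fails on the boundary of the reachable set when $\omega T>2\pi$, and
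they leave the multi-input case open. Boundary targets are the difficult ones.
A multiplier with $p_0=0$ always exists there, so normality cannot be proved
by ruling such multipliers out.

The present paper determines all LTI systems with controls in $[-1,1]^m$ for
which the conclusion of~\cite{TAT} holds. After some background
(section~\ref{sec:bg}), we introduce Condition IC on $(A,B,T)$ and show that
it gives normality for every target and every control-affine $C^2$ integrand
(section~\ref{sec:suff}). The condition is then shown to be necessary, even
if only the finite-dimensional family of LTI integrands is considered
(section~\ref{sec:nec}). The resulting equivalence,
Theorem~\ref{thm:main}, is our main result. It excludes no target and no
pair $(A,B)$. In particular, some switching functions may vanish identically.

Section~\ref{sec:classes} turns to particular classes. With several inputs,
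real eigenvalues are not enough (section~\ref{sec:multi}). For a controllable
single-input system with any spectrum, the admissible horizons are found
exactly, and the planar suggestion of~\cite{TAT} is proved
(section~\ref{sec:single}). Finally, the result of~\cite{TAT} for real
eigenvalues is extended to \emph{nonlinear} cooperative chains, with an exact
criterion for arbitrary $C^2$ integrands (section~\ref{sec:chain}).

For a controllable single-input system, Condition IC is the Haar condition
from the theory of Chebyshev systems~\cite{KS}, whose role in impulsive
controllability and in bounds on switchings is studied in~\cite{ACFT,QWY}.
We also borrow the idea of facial reduction~\cite{BW}, the language of
matroids~\cite{Oxley}, results on conjugate points~\cite{Sherman65,Sherman69},
Nuij's device for splitting multiple zeros~\cite{Nuij}, and zero counting for
tridiagonal systems~\cite{Schwarz,Smillie}.

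\smallskip
{\bf Notation.} The columns of $B$ are $b_1,\dots,b_m$, the coordinate vectors
are $e_i$, and $D$ is differentiation in $t$. A map $y:[0,T]\to\R^m$ is also
viewed as a scalar function on $\Omega:=\{1,\dots,m\}\times[0,T]$, with
$y(j,t):=y_j(t)$. Its zeros are points of $\Omega$, counted without
multiplicity unless stated otherwise. The index $j$ is a \emph{channel}, which
is \emph{null} for $y$ if $y_j\equiv0$. A point $z=(j,t)$ is \emph{interior}
if $0<t<T$. We write $\delta_z(y):=y_j(t)$, $\delta'_z(y):=y_j'(t)$,
$y_J:=(y_j)_{j\in J}$ and $\langle y,u\rangle:=\int_0^Ty^\top u\,dt$.

\section{Background}
\label{sec:bg}

Consider the steering problem
\begin{equation}
\label{eq:P}
\begin{aligned}
\min_{u\in\U}\ &\int_0^T f_0(t,x(t),u(t))\,dt\\
\text{s.t. }&\dot x=F(t,x)+Bu,\\
&x(0)=\xi^0,\quad x(T)=\xi^{\rm f},
\end{aligned}
\end{equation}
where $T>0$, $x(t)\in\R^n$, $F$ is $C^1$ and $f_0$ is $C^2$. The set $\U$
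consists of the measurable maps $[0,T]\to[-1,1]^m$, identified when equal a.e.
All proofs apply equally to the piecewise-continuous controls used
in~\cite{TAT}. An integrand $f_0(t,\xi,\upsilon)$ is \emph{control-affine} if
it is affine in $\upsilon$, and \emph{LTI} if it equals
$a_0^\top\xi+b_0^\top\upsilon$.

\begin{fact}
\label{fact:PMP}
(PMP~\cite{PBGM}.) Let $u^*$ be optimal for~\eqref{eq:P}, with trajectory
$x^*$. Then there are $p_0\in\{0,1\}$ and an absolutely continuous $p$, not
both zero, such that for a.e.\ $t$
\begin{equation}
\label{eq:costate}
\dot p=-{\rm J}_\xi F(t,x^*)^\top p+p_0\nabla_\xi f_0(t,x^*,u^*)
\end{equation}
and $u^*(t)$ maximizes $p(t)^\top B\upsilon-p_0f_0(t,x^*(t),\upsilon)$ over
$\upsilon\in[-1,1]^m$. Here ${\rm J}_\xi F$ is the Jacobian in the state.
\end{fact}

We call $u^*$ \emph{normal} if these conditions can be met with $p_0=1$.

Until section~\ref{sec:chain}, $F(t,\xi)=A\xi$. We take $\xi^0=0$, since
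subtracting the free motion preserves control-affinity and changes an LTI cost
by a constant. Let $K$ be the reachable set at time $T$. The functions
$B^\top p$ obtained from~\eqref{eq:costate} with $p_0=0$ form the space
\begin{equation}
\label{eq:V}
V=\{t\mapsto B^\top e^{(T-t)A^\top}\gamma:\ \gamma\in\R^n\}.
\end{equation}
For inductions on $m$, we retain only its essential properties.

\begin{definition}
A \emph{switching space} is a finite-dimensional space $V$ of real-analytic
maps $\R\to\R^m$ with $DV\subseteq V$. We set $d:=\dim V$ and
$W:=\{w:Dw\in V\}$, so that $V\subseteq W$ and $\dim W=d+m$. We write
$v\sim u$ if $\langle g,v-u\rangle=0$ for all $g\in V$. For continuous $w$,
a control $u\in\U$ is \emph{$w$-optimal} if
$\langle w,v\rangle\le\langle w,u\rangle$ for all $v\in\U$ with $v\sim u$.
A function $y$ \emph{supports} $u$ if $y_ju_j=|y_j|$ a.e.\ for all $j$.
\end{definition}

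A switching space is invariant under time shifts. For a set $J$ of channels,
the \emph{restriction} and \emph{contraction}
\[
\begin{aligned}
V|J&:=\{g_J:g\in V\},\\
V/J&:=\{g_{J^c}:g\in V,\ g_J\equiv0\}
\end{aligned}
\]
are switching spaces whose dimensions add up to $d$. If $g\in V$ has no null
channel, then $v\sim\sgn(g)$ forces $v=\sgn(g)$. Hence $\sgn(g)$ is then
$w$-optimal for \emph{every} $w$.

\begin{lemma}
\label{lem:red}
Let $V$ be given by~\eqref{eq:V}.

(a) If $f_0$ is control-affine and $u^*$ is optimal, there is a Lipschitz $w$
such that $u^*$ is $w$-optimal, and such that $u^*$ is normal if and only if
some element of $w+V$ supports it.

(b) If $f_0$ is LTI, this $w$ does not depend on $u^*$ and the cost equals
$-\langle w,u\rangle$. As $(a_0,b_0)$ varies, $w$ ranges over $W$.
\end{lemma}

\begin{proof}
Let $\bar p$ solve~\eqref{eq:costate} with $p_0=1$ and $\bar p(T)=0$, and set
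$w:=B^\top\bar p-\nabla_\upsilon f_0$, evaluated along $x^*$. This function is
Lipschitz. The maximum condition with $p_0=1$ says that an element of $w+V$
supports $u^*$. If $v\sim u^*$, then $u^*+\theta(v-u^*)$ is feasible for
$\theta\in[0,1]$. Integration by parts shows that the derivative of its cost
at $\theta=0$ is $-\langle w,v-u^*\rangle$, which must be nonnegative. This
proves~(a). In case~(b) the cost is linear in $u$,
$Dw=B^\top e^{(T-t)A^\top}a_0$, and $w(T)=-b_0$.
\end{proof}

\begin{lemma}
\label{lem:sep}
Let $u$ be $w$-optimal for a switching space $V$. Then $u$ is supported by an
element of $w+V$ or by a nonzero element of $V$. Moreover, $u_J$ is
$w_J$-optimal for $V|J$, for every $J$.
\end{lemma}

\begin{proof}
The convex set
$\{(\langle w,v\rangle,\langle\cdot,v\rangle):v\in\U\}\subset\R\times V^*$
does not meet the ray
$\{(\langle w,u\rangle+s,\langle\cdot,u\rangle):s>0\}$. Separation gives a
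nonzero pair $(p_0,g)\in[0,\infty)\times V$ such that $u$ maximizes
$\langle p_0w+g,\cdot\rangle$ over $\U$. Thus $p_0w+g$ supports $u$. For the
last claim, vary only the channels in $J$.
\end{proof}

When $m=1$, a switching space is the kernel of $\chi(D)$, where $\chi$ is the
characteristic polynomial of $D$ on $V$. Its \emph{critical length} $\ell$
(see~\cite{CMP}) is the infimum of those $s>0$ for which some nonzero $g\in V$
has at least $d$ zeros in $[0,s]$, counted with multiplicity. If there is no
such $s$, then $\ell=\infty$.

\begin{fact}
\label{fact:conj}
(\cite{Sherman65}; see also~\cite[Chapter 3]{Coppel}.) If $\ell<\infty$, then
$\ell>0$ and, for some $k\in\{1,\dots,d-1\}$, a nonzero element of $V$
vanishes to order at least $k$ at $0$ and at least $d-k$ at~$\ell$.
\end{fact}

\section{A Sufficient Condition for Normality}
\label{sec:suff}

\noindent
{\bf Condition Invariant-Circuits (IC).} Every minimal linearly dependent
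subfamily of the indexed family $(e^{tA}b_j)_{(j,t)\in\Omega}$ spans an
$A$-invariant subspace.

\smallskip
We first restate this for switching spaces. A \emph{relation} is a finite
combination $\sum c_z\delta_z$, $z\in\Omega$, that vanishes on $V$. Its
\emph{support} is $\{z:c_z\ne0\}$. A \emph{circuit} is a minimal nonempty
support.

\smallskip\noindent
{\bf Condition IC$'$.} If $g\in V$ vanishes on the support of a relation, then
every channel met by that support is null for $g$.

\smallskip
Each point of a support lies in a circuit contained in that support, so it is
enough to test IC$'$ on circuits.

\begin{lemma}
\label{lem:IC}
(a) For the space~\eqref{eq:V}, IC$'$ is equivalent to IC.

(b) IC$'$ passes to restrictions and contractions.

(c) Under IC$'$, an element of $V$ with no null channel has at most $d-1$
zeros in $\Omega$.
\end{lemma}

\begin{proof}
(a) Identify $\delta_{(j,t)}$ with $e^{(T-t)A}b_j$. Then IC$'$ says that the
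span of each circuit contains the whole curve $t\mapsto e^{tA}b_j$ for each
channel $j$ that the circuit meets. A span of whole curves is invariant.
Conversely, an invariant subspace containing one point of such a curve
contains all of it.

(b) This is clear for restrictions. A relation $\lambda$ for $V/J$, viewed as
a functional on $V$, vanishes whenever $g_J\equiv0$. It therefore equals a
combination $\mu$ of evaluations on the channels in $J$. Apply IC$'$ to the
relation $\lambda-\mu$.

(c) Any $d$ evaluations that annihilate a nonzero $g$ are dependent on $V$.
\end{proof}

Condition IC$'$ involves values only. The next lemma shows that it also
controls derivatives.

\begin{lemma}
\label{lem:herm}
Assume IC$'$, and let $g\in V$ have no null channel. Let $Z\subset\Omega$ be
its set of zeros and $Z_2$ its set of interior multiple zeros. Then the
functionals $\delta_z$ ($z\in Z$) and $\delta'_z$ ($z\in Z_2$) are linearly
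independent on $V$.
\end{lemma}

\begin{proof}
We use induction on $m$. Suppose that the claim fails.

{\em Step 1.} Choose $Y\subseteq Z$ and $Y_2\subseteq Y\cap Z_2$, with
$|Y|+|Y_2|$ minimal, such that the family $\mathcal F$ consisting of
$\delta_z$ ($z\in Y$) and $\delta'_z$ ($z\in Y_2$) is dependent. By IC$'$,
$Y_2\neq\emptyset$. Define the \emph{top} functional at $z\in Y$ to be
$\delta'_z$ if $z\in Y_2$, and $\delta_z$ otherwise. By minimality, removing
any one top functional leaves an independent family. So the dependence
$\lambda$ is unique up to scale and involves every top functional. The
induction hypothesis, applied to restrictions, shows that $Y$ meets every
channel.

{\em Step 2.} Since $\mathcal F$ annihilates $g$, its rank $|Y|+|Y_2|-1$ is at
most $d-1$. Adjoin evaluations at a set $X$ of further points, each raising
the rank, until the rank is $d-1$. Then
\[
|X|+|Y|+|Y_2|=d,
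\]
and the enlarged family annihilates some $\tilde g\in V\setminus\{0\}$. This
$\tilde g$ has no null channel. Indeed, if its set $J$ of null channels were
nonempty, the part of $\lambda$ on $J^c$ would be a nontrivial dependence on
$V/J$, against the induction hypothesis for $\tilde g_{J^c}$.

{\em Step 3.} After discarding one top functional, at a point $z_0$ chosen
below, we may prescribe the values on $h\in V$ of all other functionals in the
enlarged family. Unless stated otherwise, prescribe $h(z)=0$ for
$z\in X\cup Y$ and $h'(z)=-a_z$ for $z\in Y_2$, where $a_z(t-\tau)^q$ is the
leading Taylor term of $\tilde g$ at $z=(j,\tau)$.

Let $\epsilon>0$ be small. At such a point $z\in Y_2$, the quotient
$(\tilde g_j+\epsilon h_j)/(t-\tau)$ equals $-\epsilon a_z$ at $\tau$. It has
the sign of $a_z$ at a fixed nearby point to the right of $\tau$, and also at
one to the left if $q$ is odd. Hence $\tilde g+\epsilon h$ has at least two
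zeros near $z$, and at least three if $q$ is odd.

If $\tilde g$ has even order at some point of $Y_2$, take that point as $z_0$,
and prescribe $h(z_0)$ with sign opposite to that of $\tilde g$ nearby. This
gives two zeros near $z_0$, and at least $d$ zeros in all.

Otherwise, fix $z_1\in Y_2$. We have $Y\ne\{z_1\}$, because an identity
$\delta'_{z_1}=c\,\delta_{z_1}$ on $V$, applied to $g,Dg,D^2g,\dots$, would
give $g$ a null channel. Take $z_0\in Y\setminus\{z_1\}$. Compared with the
count $|X|+|Y|+|Y_2|$, at most one zero is lost near $z_0$ and one is gained
near $z_1$. Again there are at least $d$ zeros.

For small $\epsilon$, $\tilde g+\epsilon h$ has no null channel, which
contradicts Lemma~\ref{lem:IC}(c).
\end{proof}

For finite $S\subset\Omega$, let $\Delta_S(j,t)$ be the minimum of $1$ and the
numbers $|t-\tau|$ with $(j,\tau)\in S$.

\begin{lemma}
\label{lem:sharp}
In the setting of Lemma~\ref{lem:herm}, let $u:=\sgn(g)$, and let $S$ be the
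set of interior points where $g$ changes sign. Then arbitrary values on $S$
can be interpolated from $V$, and some $\hat g\in V$ satisfies
$u\hat g\ge\Delta_S$ a.e.\ on $\Omega$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:herm}. The same lemma gives
$h\in V$ such that
\begin{itemize}
\item $h=0$ on $S$;
\item on $S\cap Z_2$, $h'=1$ where $u$ jumps up and $h'=-1$ where it jumps
down;
\item at each $z\in Z\setminus S$, $h(z)$ is the a.e.\ constant value of $u$
near $z$.
\end{itemize}
Let $c>0$ be small. Near $Z\setminus S$ and near $S\cap Z_2$ we have $ug\ge0$
and $uh\ge c\Delta_S$ a.e. Outside these neighborhoods, $g$ has only simple
zeros, all in $S$, so $ug\ge c\Delta_S$. Everywhere, $|h|\le\Delta_S/c$. For
small $\epsilon>0$, a large multiple of $g+\epsilon h$ therefore serves as
$\hat g$.
\end{proof}

\begin{theorem}
\label{thm:suff}
If Condition IC holds and $f_0$ is control-affine, then every optimal control
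is normal, whatever the target.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to prove the following by induction on
$m$: if $V$ satisfies IC$'$, $w$ is Lipschitz and $u$ is $w$-optimal, then
some element of $w+V$ supports $u$.

By Lemma~\ref{lem:sep}, we may assume that a nonzero $g\in V$ supports $u$.
Its set $J$ of null channels has fewer than $m$ elements. The induction
hypothesis for $V|J$ gives $y\in w+V$ such that $y_J$ supports $u_J$. (If $J$
is empty, take $y=w$.)

Apply Lemma~\ref{lem:sharp} to $g_{J^c}\in V/J$, extending elements of $V/J$
by zero on $J$. By interpolation, we may arrange that $y=0$ on $S$ without
changing $y_J$. Since $y$ is Lipschitz, there is an $M$ with
$|y|\le M\Delta_S$ on the channels outside $J$. Then $y+M\hat g\in w+V$
supports $u$.
\end{proof}

\section{Necessity of the Condition}
\label{sec:nec}

By Lemma~\ref{lem:red}(b), normality for all LTI integrands and all targets is
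the following property of $V$.

\smallskip\noindent
{\bf Property N.} For every $w\in W$, every $w$-optimal control is supported
by an element of $w+V$.

\smallskip
We show that N implies IC$'$. The obstacle is that $W$ has only $m$ more
dimensions than $V$, so a cost cannot be given arbitrary values at the
switching points.

\subsection{Removing Channels and Moving Zeros}

\begin{lemma}
\label{lem:Nminor}
Property N passes to contractions and restrictions.
\end{lemma}

\begin{proof}
Take $w$ and a $w$-optimal $u$ as in Property N for $V/J$, and extend both by
zero on $J$. Then $w\in W$, and $u$ is $w$-optimal for $V$. If $w+g$ supports
$u$, with $g\in V$, then $u_J=0$ forces $g_J\equiv0$. So $V/J$ has Property~N.

Next take $w_J$ and a $w_J$-optimal $u_J$ as in Property N for $V|J$, and
extend $w_J$ to some $w\in W$. Apply Lemma~\ref{lem:sep} to $u_J$. If it
yields a nonzero element of $V|J$, apply it again on the null channels of that
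element, and so on. Extending the functions obtained to all channels, we get
$g^1,\dots,g^s\in V$ and $g^{s+1}\in w+V$ with this property: for $j\in J$,
$u_j$ is the sign of the first of $g^1_j,\dots,g^{s+1}_j$ that is not
identically zero, if there is one. (If the channels run out, take
$g^{s+1}=w$.)

Define $u_j$ for $j\notin J$ by the same rule, with $u_j=0$ if all these
functions vanish. Let $v\sim u$. The equalities $\langle g^i,u-v\rangle=0$,
used for $i=1,\dots,s$ in turn, give $v_j=u_j$ on every channel that is not
null for all of $g^1,\dots,g^s$. On the other channels $g^{s+1}$ supports $u$.
Thus
\[
\langle w,u-v\rangle=\langle g^{s+1},u-v\rangle\ge0,
\]
and $u$ is $w$-optimal. Apply Property N to $u$ and restrict to~$J$.
\end{proof}

The \emph{type} of a finite subset of $\Omega$ is the vector
$k=(k_1,\dots,k_m)$ that counts its points on each channel.

\begin{lemma}
\label{lem:move}
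Assume Property N. Let $g\in V$ have no null channel and vanish on a set
$Z\subset\Omega$ of $d$ points, of type $k$. Let $k'_1,\dots,k'_m$ be
nonnegative integers with sum $d$ and $k'_j\ge k_j-1$. Then some nonzero
element of $V$ vanishes on a set of \emph{interior} points of type $k'$.
\end{lemma}

\begin{proof}
We first find a set $Z'$ of type $k$ for which the evaluation map
$W\to\R^{Z'}$ is not onto. Let $E$ consist of the points of $Z$ that are not
interior sign changes of $g$. For $z\in E$, let $\sigma_z=\pm1$ be the sign of
$g$ near $z$ in $\Omega$. By Gordan's theorem of the alternative, one of two
cases occurs.

{\em Case 1:} there is a relation
$\lambda=\sum_{z\in E}\alpha_z\sigma_z\delta_z$ with $\alpha_z\ge0$ not all
zero. For each $w\in W$, some $y\in w+V$ supports $\sgn(g)$, so
$\lambda(w)=\lambda(y)\ge0$. Hence $\lambda$ vanishes on the linear space $W$,
and we take $Z':=Z$.

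{\em Case 2:} some $h\in V$ has $\sigma_zh(z)<0$ for all $z\in E$. For small
$\epsilon>0$, $\tilde g:=g+\epsilon h$ has no null channel and changes sign at
an interior point near each $z\in Z$. Let $Z'$ consist of these $d$ points.
For each $w\in W$, some $y\in w+V$ supports $\sgn(\tilde g)$, and so vanishes
on $Z'$. Thus $W$ and $V$ have the same image in $\R^{Z'}$. Its dimension is
at most $d-1$, since $\tilde g$ vanishes on $Z'$.

Now enlarge $Z'$ to a set $Z''$ with $k'_j+1$ points on channel $j$. The map
$W\to\R^{Z''}$ is not onto, and $|Z''|=d+m=\dim W$. So some nonzero $y\in W$
vanishes on $Z''$. Since $y$ has a zero on every channel, it is not constant,
and $Dy\in V$ is nonzero. By Rolle's theorem, $Dy$ has at least $k'_j$
interior zeros on channel $j$.
\end{proof}

\subsection{One Channel Beyond the Critical Length}

\begin{lemma}
\label{lem:crit}
Let $m=1$ and $\ell<T$. There are $k\in\{1,\dots,d-1\}$ and
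$0<\eta<\min\{\ell,T-\ell\}$ with the following property. The open set $O$ of
those $g\in V$ that change sign at least $k$ times in $(0,\eta)$ and at least
$d-k$ times in $(\ell,\ell+\eta)$ is nonempty, and for $g\in O$ no element of
$W\setminus V$ supports $\sgn(g)$. In particular, Property N fails.
\end{lemma}

\begin{proof}
Say that a function has \emph{orders $(a,c)$} if it vanishes to order at least
$a$ at $0$ and at least $c$ at $\ell$. Take $k$ maximal in
Fact~\ref{fact:conj}, and let $g_*\in V\setminus\{0\}$ have orders $(k,d-k)$.
Steps 1 and 4 are versions of results of Sherman~\cite{Sherman65,Sherman69},
proved here in the form we need.

{\em Step 1: we may assume $g_*\ge0$ on $[0,\ell]$.} The elements of $V$ with
orders $(k,d-k-1)$ are the multiples of $g_*$. Otherwise some nonzero element
would have orders $(k+1,d-k-1)$. This contradicts the maximality of $k$ or, if
$k=d-1$, uniqueness for the initial-value problem. For $0<s<\ell$, choose
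$g_s\in V$ of unit norm that vanishes to order at least $k$ at $0$ and
$d-k-1$ at $s$. It has no zero in $(0,s)$, so we may take it positive there.
Any limit point of $g_s$ as $s\uparrow\ell$ is a nonzero multiple of $g_*$ and
is nonnegative on $[0,\ell]$.

{\em Step 2: every $y\in W$ with orders $(k,d-k)$ is a multiple of $g_*$.}
Since $Dy\in V$, the function $\chi(D)y$ is a constant $c$. The function
$\psi(t):=g_*(\ell-t)$ satisfies $\chi(-D)\psi=0$ and has orders $(d-k,k)$.
Every product $y^{(i)}\psi^{(i')}$ with $i+i'\le d-1$ vanishes at $0$ and at
$\ell$. Integration by parts gives
\[
c\int_0^\ell\psi\,dt=\int_0^\ell y\,\chi(-D)\psi\,dt=0.
\]
By Step 1, $c=0$. So $y\in V$, and by Step 1 again $y$ is a multiple of $g_*$.

{\em Step 3: choice of $\eta$.} For small $\eta$, the elements of $W$ that
vanish at any given $k$ points of $(0,\eta)$ and $d-k$ points of
$(\ell,\ell+\eta)$ form a space of dimension at most one. If not, take
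orthonormal pairs of such elements with $\eta\to0$. By compactness and Rolle's
theorem we obtain an orthonormal pair with orders $(k,d-k)$, against Step 2.
Now let $g\in O$, and let $y\in W$ support $\sgn(g)$. Then $y$ vanishes where
$g$ changes sign in $(0,T)$. So $y$ is a multiple of $g$ and lies in $V$.

{\em Step 4: $O$ is nonempty.} We use Nuij's operator
$1+\epsilon D$~\cite{Nuij}, which preserves $V$. If $g=(t-\tau)^qa(t)$ with
$a(\tau)\ne0$, then
\[
g+\epsilon g'=(t-\tau)^{q-1}
\bigl[(t-\tau)(a+\epsilon a')+\epsilon qa\bigr].
\]
For small $\epsilon>0$, the bracket has a simple zero near $\tau$ and does not
vanish at $\tau$. So a zero of order $q$ is replaced by one of order $q-1$ and
a nearby simple zero. Applying such operators repeatedly to
$g_*(\cdot-\eta/2)$, with $\epsilon$ small enough each time, produces an
element of $O$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}
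\label{thm:main}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $T>0$ be arbitrary. For
problem~\eqref{eq:P} with $F(t,\xi)=A\xi$, the following are equivalent.
\begin{itemize}
\item[(i)] Condition IC holds.
\item[(ii)] For every control-affine $C^2$ integrand and every
$\xi^{\rm f}\in K$, every optimal control is normal.
\item[(iii)] For every LTI integrand and every $\xi^{\rm f}\in K$, every
optimal control is normal.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is trivial. It remains to prove that N implies IC$'$
for every switching space. We use induction on $m$. Suppose that $V$ has
Property N and violates IC$'$.

Call a set of $d$ points of $\Omega$ a \emph{basis} if its evaluations are
independent on $V$. Call it \emph{defective} if it is not a basis but has the
type of a basis.

{\em Step 1: a defective set exists.} There are a circuit $C$, an element
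$g\in V$ vanishing on $C$, and points $z\in C$ and $z'\in\Omega$ on the same
channel with $g(z')\ne0$. The evaluations on $(C\setminus\{z\})\cup\{z'\}$ are
independent. Complete this set to a basis by adding a set $X$. Then
$z\notin X$, and $C\cup X$ is defective.

{\em Step 2: the case $m=1$.} Some nonzero element of $V$ vanishes on a
defective set. By Lemma~\ref{lem:move}, some nonzero element has $d$ zeros in
$(0,T)$. So $\ell<T$, and Lemma~\ref{lem:crit} contradicts Property N.

{\em Step 3: the case $m\ge2$.} By Lemma~\ref{lem:Nminor} and the induction
hypothesis, all restrictions and contractions with fewer than $m$ channels
satisfy IC$'$. Choose a defective set $Z$ whose type $k$ has $k_1$ as large as
possible. Let $Y$ be a basis of type $k$, and let $g\in V\setminus\{0\}$
vanish on $Z$.

Suppose that the set $J$ of null channels of $g$ is nonempty. The basis $Y$,
and hence $Z$, has at most $\dim(V|J)$ points on these channels. So $g_{J^c}$
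has at least $\dim(V/J)$ zeros, against Lemma~\ref{lem:IC}(c) for $V/J$. Thus
$g$ has no null channel.

Lemma~\ref{lem:IC}(c) for $V|\{1\}$ now gives $k_1<\dim(V|\{1\})$. So some
evaluation on channel $1$ is not in the span of the evaluations at the $k_1$
points of $Y$ on that channel. Its expansion in the basis $Y$ involves a point
on a channel $j\ne1$. Exchanging the two points gives a basis of type
$k':=k+e_1-e_j$. By Lemma~\ref{lem:move}, there is a defective set of type
$k'$. This contradicts the choice of $Z$.
\end{proof}

\section{Particular Classes of Steering Problems}
\label{sec:classes}

\subsection{LTI State Dynamics with Several Inputs}
\label{sec:multi}

When $n=2$, Condition IC says that two nonzero members of the family
$(e^{tA}b_j)$ can be parallel only if they are eigenvectors of $A$. For
example, let $A={\rm diag}(0,1)$. With the four columns $(1,0)^\top$,
$(0,1)^\top$ and $(1,\pm1)^\top$, IC holds for every $T$. With the two columns
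$(1,1)^\top$ and $(1,e)^\top$, it holds exactly when $T<1$. So the
real-eigenvalue result of~\cite{TAT} does not carry over to two inputs, even
for symmetric $A$.

If each input alone controls the system, the pairs to which that result does
carry over can be listed.

\begin{corollary}
Let $n,m\ge2$, and let every $(A,b_j)$ be controllable. The statements of
Theorem~\ref{thm:main} hold for all $T>0$ if and only if $m=2$, the
eigenvalues of $A$ are real and simple, say $\lambda_1<\dots<\lambda_n$, and
the products $B_{i1}B_{i2}$, $i=1,\dots,n$, alternate in sign in coordinates
where $A={\rm diag}(\lambda_i)$.
\end{corollary}

\begin{proof}
Let $\mathcal V$ be the space of maps $g$ with $g_j(t)=\gamma^\top e^{tA}b_j$.
Each map $g\mapsto g_j$ is injective and commutes with $D$. The span of a
circuit is invariant only when it is $\R^n$. So IC holds for all $T$ if and
only if no nonzero $g\in\mathcal V$ has $n$ zeros in
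$\{1,\dots,m\}\times\R$.

Assume this. A non-real eigenvalue would give infinitely many zeros, so the
eigenvalues are real, $\lambda_1\le\dots\le\lambda_n$. Let $\mathcal V_{a,c}$
be the kernel of $\prod_{i=a}^c(D-\lambda_i)$ in $\mathcal V$. If
$g\in\mathcal V_{a,c}$ is nonzero and
$h\in\mathcal V_{a,c+1}\setminus\mathcal V_{a,c}$, then $g_1/h_1\to0$ as
$t\to+\infty$. Adding to $g$ a small multiple of $h$ of suitable sign
therefore keeps all sign changes and creates one more. The same applies to
$\mathcal V_{a-1,c}$, with $t\to-\infty$. Hence no element of
$\mathcal V_{i,i+1}$ has two sign changes in total, since $n-2$ such steps
would give $n$ zeros.

If $\lambda_i=\lambda_{i+1}$, an element of
$\mathcal V_{i,i+1}\setminus\mathcal V_{i,i}$ changes sign on every channel.
So the eigenvalues are simple, and we may take $A$ diagonal, with all
$B_{ij}\ne0$. An element of $\mathcal V_{i,i+1}$ changes sign on channel $j$
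exactly when $\gamma_i\gamma_{i+1}B_{ij}B_{i+1,j}<0$. For each $i$, no two of
the $m$ numbers $B_{ij}B_{i+1,j}$ can therefore have the same sign. This gives
$m=2$ and the alternation.

Conversely, assume these properties, and consider the sequences
$(\gamma_iB_{i1})_i$ and $(\gamma_iB_{i2})_i$. Successive nonzero entries
$\gamma_i,\gamma_{i'}$ contribute one sign variation to the two sequences
together if $i'=i+1$, and at most $2\le i'-i$ otherwise. By Descartes' rule
for exponential sums, $g_1$ and $g_2$ have at most $n-1$ zeros in total.
\end{proof}

\subsection{LTI State Dynamics with One Input}
\label{sec:single}

Let $B=b$, with $(A,b)$ controllable. Then $d=n$, and $\ell$ depends only on
the characteristic polynomial of $A$. Call an LTI integrand
\emph{nondegenerate} if the system augmented with
$\dot x_0=a_0^\top x+b_0u$ is controllable, as is assumed in~\cite{TAT}.
By Lemma~\ref{lem:red}(b), this means that $w\notin V$. If instead $w\in V$,
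then $0\in w+V$ supports every control and normality is trivial. If $n=1$,
Condition IC always holds.

\begin{theorem}
\label{thm:single}
Let $(A,b)$ be controllable, with $n\ge2$, and fix any nondegenerate LTI
integrand. Every optimal control is normal, for every $\xi^{\rm f}\in K$, if
and only if
\begin{equation}
\label{eq:thr}
T<\ell,\quad\text{or}\quad T=\ell\ \text{ and }\ e^{TA}\notin\R I .
\end{equation}
Condition~\eqref{eq:thr} is equivalent to IC. If $T>\ell$, normality fails at
all targets in a nonempty relatively open subset of $\partial K$ that does not
depend on the integrand.
\end{theorem}

\begin{proof}
We have $W=V\oplus\R w$. The assertion of Property N for $w$ carries over to
$cw+g$ for all $c\in\R$ and $g\in V$: for $c<0$ replace $u$ by $-u$, and for
$c=0$ use the zero function. So normality for the fixed integrand is
equivalent to N, and hence to IC. By controllability, IC says that no circuit
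has $n$ or fewer points. This holds if $T<\ell$. By Lemma~\ref{lem:crit}, it
fails if $T>\ell$.

Let $T=\ell$. If $e^{TA}\in\R I$, then $\{0,T\}$ is a circuit and IC fails.
Conversely, let $C$ be a circuit with $|C|\le n$ and relation
$\sum c_t\delta_t$. Evaluations at $n$ points of an interval shorter than
$\ell$ are independent, so $C$ contains $0$ and $\ell$.

Suppose that $C$ also contains some $\tau\in(0,\ell)$. Enlarge
$C\setminus\{\tau,\ell\}$ to a set $X$ of $n-2$ points of
$[0,\ell)\setminus\{\tau\}$. For $s\ne\tau$ near $\tau$, let $g_s\in V$ vanish
on $X\cup\{s\}$ and satisfy $g_s(\tau)=1$. The relation gives
$g_s(\ell)=-c_\tau/c_\ell\ne0$, independently of $s$. But the $n-1$ prescribed
zeros are simple and are the only zeros of $g_s$ in $[0,\ell)$. So the sign of
$g_s(\ell)$ differs for $s<\tau$ and $s>\tau$, a contradiction. Hence
$C=\{0,\ell\}$ and $e^{\ell A}b=\mu b$ for some $\mu$. Since $b$ is cyclic,
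$e^{\ell A}=\mu I$.

Finally, let $T>\ell$. For $g$ in the unit sphere $\Sigma$ of $V$, let
$\xi(g)$ be the state reached by $\sgn(g)$; no other control reaches it. The
map $\xi$ is continuous from $\Sigma$ onto $\partial K$. Membership of $g$ in
the set $O$ of Lemma~\ref{lem:crit} depends only on the control $\sgn(g)$.
So $\xi(\Sigma\cap O)$ is the complement in $\partial K$ of the compact set
$\xi(\Sigma\setminus O)$. By Lemma~\ref{lem:crit}, it is nonempty and
normality fails on it.
\end{proof}

\begin{remark}
Let $\omega$ be the largest imaginary part of an eigenvalue of $A$. Then
$\ell=\infty$ if $\omega=0$, and otherwise
\[
\pi/\omega\le\ell\le(n-1)\pi/\omega.
\]
The upper bound comes from an element $e^{-\alpha t}\sin\omega t$ of $V$. For
the lower bound, a nonzero $g\in V$ has at most $n-1$ zeros in an open
interval of length at most $\pi/\omega$~\cite[Lemma 2.1]{QWY}; now use
Lemma~\ref{lem:crit}. So $\omega T<\pi$ gives normality in every dimension,
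and real eigenvalues are necessary for normality on all horizons.

Both alternatives at $T=\ell$ occur. For eigenvalues $0,\pm{\rm j}$, and for
$0,0,\pm{\rm j}$, we have $\ell=2\pi$. Indeed, a nonzero trigonometric
polynomial of degree one has at most two zeros per period, which with Rolle's
theorem gives $\ell\ge2\pi$ in both cases, and $1-\cos t$ gives equality.
Condition~\eqref{eq:thr} reads $T<2\pi$ in the first case and $T\le2\pi$ in
the second.
\end{remark}

The next result settles the Observation in~\cite[section IV-C.2]{TAT}.

\begin{corollary}
Let $n=2$, let $A$ have eigenvalues $\alpha\pm{\rm j}\omega$ with $\omega>0$,
let $b\ne0$, and fix a nondegenerate LTI integrand. Normality holds at every
reachable target if and only if $\omega T<\pi$. If $\omega T>2\pi$, it fails
at every target in $\partial K$.
\end{corollary}

\begin{proof}
Here $\ell=\pi/\omega$ and $e^{\ell A}=-e^{\alpha\ell}I$, which gives the
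first claim. If $T>2\ell$, the control that reaches a boundary target switches
at two times $\tau$ and $\tau+\ell$. An element of $W\setminus V$ has the form
$c+g$, with $c$ a nonzero constant and $g\in V$. It cannot vanish at both
times, since $g(\tau+\ell)=-e^{-\alpha\ell}g(\tau)$.
\end{proof}

\subsection{Nonlinear Chains and General Cost Integrands}
\label{sec:chain}

We now return to~\eqref{eq:P} with nonlinear $F$ and arbitrary $\xi^0$.

\begin{definition}
The dynamics form a \emph{cooperative chain} if $m=1$, $B=e_1$, and
${\rm J}_\xi F$ is everywhere tridiagonal, with
\[
\frac{\partial F_{i+1}}{\partial\xi_i}>0,\qquad
\frac{\partial F_i}{\partial\xi_{i+1}}\ge0\qquad(1\le i<n).
\]
\end{definition}

\smallskip
Every controllable pair $(A,b)$ with real eigenvalues $\lambda_i$ is such a
chain in the basis $v_1:=b$, $v_{i+1}:=(A-\lambda_iI)v_i$. Nonlinear examples
include $\ddot z=\phi(t,z,\dot z)+u$ with $\partial\phi/\partial z\ge0$, and
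three-point spatial discretizations of scalar reaction--diffusion equations on
an interval, with flux control at one end.

The following zero count is close to those of Schwarz~\cite{Schwarz} and
Smillie~\cite{Smillie}. We prove it by the classical method of dividing by a
positive solution (see~\cite{Coppel}).

\begin{lemma}
\label{lem:tri}
Let $M(t)$, $t\in[0,T]$, be a continuous tridiagonal $n\times n$ matrix with
$M_{i,i+1}>0$ and $M_{i+1,i}\ge0$. For a nonzero solution of $\dot q=Mq$, let
$\nu(q)$ be the sum over $t\in[0,T]$ of the number of leading zero entries of
$q(t)$. For each $k\le n$, there is a $k$-dimensional space $Q_k$ of solutions
whose nonzero elements satisfy $\nu(q)\le k-1$.
\end{lemma}

\begin{proof}
Set $Q_0:=\{0\}$ and use induction on $n$; the case $n=1$ is clear. The
solution $\rho$ with $\rho(0)=(1,\dots,1)^\top$ stays positive, because the
off-diagonal entries of $M$ are nonnegative. Set $r_i:=q_i/\rho_i$ and, for
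$i<n$, $\hat q_i:=r_{i+1}-r_i$. With terms out of range omitted,
\[
\dot r_i=a_i\hat q_i-c_i\hat q_{i-1},
\]
where $a_i:=M_{i,i+1}\rho_{i+1}/\rho_i>0$ and
$c_i:=M_{i,i-1}\rho_{i-1}/\rho_i\ge0$. Hence
\[
\dot{\hat q}_i=a_{i+1}\hat q_{i+1}-(a_i+c_{i+1})\hat q_i+c_i\hat q_{i-1},
\]
a system of the same kind in dimension $n-1$. The map $q\mapsto\hat q$ has
kernel $\R\rho$, so it is onto the solution space of this system. Let $Q_k$ be
the preimage of the space $\hat Q_{k-1}$ given by induction.

If $\hat q=0$ and $q\ne0$, then $\nu(q)=0$. Let $\hat q\ne0$. Where $q$ has
$\mu\ge1$ leading zeros, $\hat q$ has at least $\mu-1$. Also,
$\hat q_1=\dot r_1/a_1$ vanishes strictly between any two zeros of $q_1$.
Thus $\nu(q)\le\nu(\hat q)+1\le k-1$.
\end{proof}

\begin{theorem}
\label{thm:chain}
Let the dynamics in~\eqref{eq:P} be a cooperative chain, with any $T>0$, or a
controllable single-input LTI system satisfying IC. Let $f_0$ be any $C^2$
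integrand, let $u^*$ be optimal, and set
$\phi(t,\upsilon):=f_0(t,x^*(t),\upsilon)$. Then $u^*$ fails to be normal if
and only if it is bang--bang with at most $n-1$ switchings and, for some
switching time $\tau$ and some $\upsilon\in(-1,1)$,
\begin{equation}
\label{eq:chord}
\phi(\tau,\upsilon)<\frac{1-\upsilon}{2}\phi(\tau,-1)
+\frac{1+\upsilon}{2}\phi(\tau,1).
\end{equation}
In particular, if $f_0$ is affine or concave in $\upsilon$, every optimal
control is normal.
\end{theorem}

\begin{proof}
Suppose that $u^*$ is normal and switches between $-1$ and $1$ at $\tau$. By
continuity, both $-1$ and $1$ maximize
$p(\tau)^\top B\upsilon-\phi(\tau,\upsilon)$. This rules
out~\eqref{eq:chord} and proves the ``if'' part.

Conversely, suppose that $u^*$ is not normal. Let $G$ be the space of
functions $B^\top p$, where $p$ solves~\eqref{eq:costate} with $p_0=0$. By
Fact~\ref{fact:PMP}, $u^*$ is supported by some $g=B^\top p\in G$ with
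$p\ne0$. This $g$ has at most $n-1$ zeros. In the LTI case this is
Lemma~\ref{lem:IC}(c). For a chain, it follows from Lemma~\ref{lem:tri}
applied to $q(t):=p(T-t)$. So $u^*=\sgn(g)$, and its set $S$ of switching
times has $k\le n-1$ elements.

We claim that values on $S$ can be interpolated from $G$, and that some
$\hat g\in G$ satisfies $u^*\hat g\ge\Delta_S$ a.e. In the LTI case this is
Lemma~\ref{lem:sharp}. For a chain, evaluation of $q_1$ on $T-S$ is injective
on $Q_k$, hence onto $\R^k$. Moreover, some nonzero $q\in Q_{k+1}$ has $q_1=0$
on $T-S$. Since $\nu(q)\le k$, $q_1$ has no other zeros, and
$\dot q_1=M_{12}q_2\ne0$ on $T-S$. A suitable multiple of $q_1(T-\cdot)$
serves as $\hat g$.

Now define
\[
\begin{aligned}
s_+(t)&:=\sup_{-1\le\upsilon<1}
\frac{\phi(t,1)-\phi(t,\upsilon)}{1-\upsilon},\\
s_-(t)&:=\inf_{-1<\upsilon\le1}
\frac{\phi(t,\upsilon)-\phi(t,-1)}{1+\upsilon}.
\end{aligned}
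\]
The quotients are averages of $\partial_\upsilon\phi(t,\cdot)$, so $s_\pm$ are
Lipschitz. For $y\in\R$, the function $y\upsilon-\phi(t,\upsilon)$ is
maximized at $\upsilon=1$ when $y\ge s_+(t)$, and at $\upsilon=-1$ when
$y\le s_-(t)$.

Suppose that~\eqref{eq:chord} holds at no $\tau\in S$. Then $s_+=s_-$ on $S$,
both being the slope of the chord. By interpolation, \eqref{eq:costate} with
$p_0=1$ has a solution for which $y:=B^\top p$ equals $s_\pm$ on $S$. Since
$y$ is Lipschitz, $|y-s_\pm|\le L\Delta_S$ for some $L$. So, a.e.,
$y+L\hat g\ge s_+$ where $u^*=1$, and $y+L\hat g\le s_-$ where $u^*=-1$. The
function $y+L\hat g$ also comes from a solution of~\eqref{eq:costate} with
$p_0=1$. Thus $u^*$ is normal, a contradiction.
\end{proof}

This sharpens~\cite[Theorem 3]{TAT}, which gives the alternative ``bang--bang
or normal'' for LTI dynamics: for the systems of Theorem~\ref{thm:chain}, we
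now know exactly which bang--bang controls are not normal.

\section{Conclusion}

For point-to-point steering of LTI systems with controls in $[-1,1]^m$,
Condition IC is necessary and sufficient for normality at all targets, whether
one allows all control-affine $C^2$ integrands or only LTI ones. For
controllable single-input systems with $n\ge2$, it reduces to the
bound~\eqref{eq:thr} on the horizon. For nonlinear cooperative chains, on
any horizon, the only obstruction to normality is a switching at which the
integrand falls below its chord.

We have not treated control sets other than boxes, or targets other than
points. Nor have we characterized all nonlinear dynamics for which normality
always holds.

\end{document}
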